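# Piecewise Linear Approximation of Conic Inequalities with Stable Global Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conic inequality $f(x)\le_K0$ for a locally Lipschitz function $f:\mathbb R^n\to\mathbb R^m$ with $n\ge3$. Suppose that $n>m$, and that $K$ has nonempty interior or the solution set is bounded. We prove that a global error bound holds with a given constant for all affine perturbations within a given radius if and only if $f$ is a locally uniform limit of piecewise linear functions with this property, up to an arbitrarily small loss in the constant and the radius. For $n\le m$, if $K$ has nonempty interior and the solution set is bounded, we obtain such approximations with a smaller radius and an explicit factor in the constant. For equations with bounded solution sets, the first result holds for all continuous $f$, and in this class it fails whenever $3\le n\le m$.

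**Keywords.** Approximation; Global error bound; Metric regularity; Piecewise linearity; Stability.

## 1. Introduction

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry arbitrary norms, let $K\subset Y$ be a closed convex cone, and write $y\le_Ky'$ when $y'-y\in K$. A continuous function $f:X\to Y$ defines the conic inequality

$$\text{(CIE)}\qquad f(x)\le_K0,$$

with solution set $S(f,K):=f^{-1}(-K)$. For a linear operator $T:X\to Y$ and $b\in Y$, put $f_{Tb}(x):=f(x)+Tx-b$. We call $f$ *$(\kappa,\delta)$-stable*, where $\kappa,\delta>0$, if the global error bound

$$d(x,S(f_{Tb},K))\le\kappa\, d(f_{Tb}(x),-K)\quad\forall x\in X$$

holds whenever $\|T\|+\|b\|<\delta$. As usual, $d(x,\emptyset)=+\infty$.

Stability of this kind was characterized for linear systems by Luo and Tseng [1] in 1994, and for linear conic systems in Banach spaces by Zheng and Ng [2] in 2005. In 2022, Yang and Zheng [3] turned to *piecewise linear* functions, that is, functions which are affine on each of finitely many convex polyhedra covering $X$. In our setting, their Theorem 3.2 gives the following.

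**Theorem 1.1.** *Let $f$ be affine on each of finitely many nonoverlapping convex polyhedra $P_i$ covering $X$. If $S(f,K)$ is bounded and each $f(P_i)$ meets $-\operatorname{int}(K)$, then $f$ is $(\kappa,\delta)$-stable for some $\kappa$ and $\delta$.*

Related results on convex, subsmooth and piecewise affine systems can be found in [4, 5, 6]. One reason offered in [3] for studying piecewise linear functions is that they approximate many other functions. For error bounds, this raises a question which that paper leaves untouched: *can a system with a stable global error bound be approximated by piecewise linear systems which keep that error bound?*

The usual methods of approximation do not keep it. For $K=\mathbb R_+$ and the Euclidean norm, $f(x)=-\|x\|$ is $(2,\frac12)$-stable. Every $C^1$ function close to $f$ has a critical point near the origin, and the interpolant of $f$ on a cubic grid with a cell centered at the origin is constant on that cell. By Lemma 2.1 below, neither kind of approximation can be stable with fixed $\kappa$ and $\delta$. Thus smooth systems cannot serve as models in general. Perturbation theorems of Lyusternik–Graves type (cf. [7]) do not help either, since they require an error with a small Lipschitz constant.

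We answer the question for $n\ge3$ as follows. Convergence is uniform on bounded sets.

- Let $n>m$, let $f$ be locally Lipschitz, and let $\operatorname{int}(K)\neq\emptyset$ or $S(f,K)$ be bounded. Then $f$ is $(\kappa,\delta)$-stable if and only if it is a limit of $(\kappa',\delta')$-stable piecewise linear functions for all $\kappa'>\kappa$ and $\delta'<\delta$. For $K=\{0\}$, continuity can replace the Lipschitz property (Theorem 3.1).
- Let $m$ be arbitrary, $f$ locally Lipschitz, $\operatorname{int}(K)\ne\emptyset$ and $S(f,K)$ bounded. Then approximation is possible with some positive radius and with an explicit factor in the constant. The factor is $1$ for ordinary inequalities with the maximum norm and for matrix inequalities with the spectral norm (Theorem 4.1).
- If $n\le m$, there is a continuous stable equation with bounded solution set which is not a limit of uniformly stable piecewise linear equations (Theorem 4.2).

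No convexity, subsmoothness or definability is assumed. The closest approximation theorem known to us is that of Daneri and Pratelli [8], in which planar $L$-bi-Lipschitz homeomorphisms are approximated by piecewise affine ones with constants of order $L^4$. For equations, stability is closely related to the co-Lipschitz property studied in [9]. Our proof of Theorem 3.1 borrows three classical ideas: sup-convolution [10], rapid oscillation as in convex integration [11], and Alexander's branched coverings [12]. Theorem 4.2 rests on a version, with a linear rate of openness, of the dimension-raising open maps of Keldysh [13].

## 2. Preliminaries

The given norms and their duals are written $\|\cdot\|$, with closed unit balls $B_X$ and $B_Y$. The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. Let $K^+$ be the set of functionals that are nonnegative on $K$. Put

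$$N(y):=\{y^*\in K^+:\langle y^*,y\rangle=0\}\ \text{ if }y\in-K,\qquad N(y):=\emptyset\ \text{ otherwise}.$$

When $\operatorname{int}(K)\ne\emptyset$, the letter $e$ denotes a vector with $e+B_Y\subset K$. Then

$$y\le_K\|y\|e\quad\text{and}\quad\langle y^*,e\rangle\ge\|y^*\|\qquad\forall y\in Y,\ y^*\in K^+.\tag{2.1}$$

We abbreviate "piecewise linear" to PL. Sums, maxima and compositions of PL functions are PL. For a PL function $g$, the directional derivative satisfies $g(x+h)=g(x)+g'(x;h)$ for small $h$. Interpolation on a fine standard triangulation approximates a smooth function, together with its derivatives in unit directions, uniformly on a given compact set. A *periodic PL* map is one that is invariant under a lattice of full rank and has finitely many pieces on each cube.

We write $x^*\in\hat D^*f(a)(y^*)$ (the Fréchet coderivative) if

$$\langle x^*,u-a\rangle\le\langle y^*,f(u)-f(a)\rangle+o(|u-a|+|f(u)-f(a)|)\quad\text{as }u\to a.$$

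The first lemma is a form of the necessity part of the Mordukhovich criterion (cf. [14, Chapter 9]).

**Lemma 2.1.** *Let $f$ be $(\kappa,\delta)$-stable, and suppose that $f$ is locally Lipschitz or $K=\{0\}$. If $\|T\|+\|b\|<\delta$, $y^*\in N(f_{Tb}(a))$ and $x^*\in\hat D^*f(a)(y^*)$, then $\|x^*+T^*y^*\|\ge\|y^*\|/\kappa$.*

*Proof.* Take $y$ with $\|y\|=1$ and $\langle y^*,y\rangle=\|y^*\|$. For small $t>0$, the error bound for $(T,b-ty)$ gives $a_t$ with $\|a_t-a\|\le\kappa t$ and $f_{Tb}(a_t)+ty\in-K$. Under either assumption, $f(a_t)-f(a)=O(t)$. Hence

$$\langle x^*+T^*y^*,a_t-a\rangle\le\langle y^*,f_{Tb}(a_t)-f_{Tb}(a)\rangle+o(t)\le-t\|y^*\|+o(t),$$

and the conclusion follows. □

**Lemma 2.2.** *(i) A locally uniform limit of continuous $(\kappa,\delta)$-stable functions is $(\kappa,\delta)$-stable.*

*(ii) If $f$ is $(\kappa,\delta)$-stable and $S(f,K)$ is bounded, then there is $M$ such that $S(f_{Tb},K)\subset MB_X$ whenever $\|T\|+\|b\|<\delta$.*

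*Proof.* For (i), fix $x,T,b$. The solutions of the approximating systems nearest to $x$ form a bounded sequence, and any cluster point gives the required estimate.

For (ii), suppose that $S(f_{Tb},K)\subset M_0B_X$ and $\|T-T'\|+\|b-b'\|\le1/(2\kappa)$. Each $x\in S(f_{T'b'},K)$ satisfies $\|x\|-M_0\le(1+\|x\|)/2$, so $\|x\|\le2M_0+1$. Every admissible perturbation is reached from $(0,0)$ in at most $\lceil2\kappa\delta\rceil$ such steps. □

The last lemma of this section reduces our problem to producing descent directions on a polytope.

**Lemma 2.3.** *Let $f$ be continuous and $(\kappa,\delta)$-stable, and let $\operatorname{int}(K)\neq\emptyset$ or $S(f,K)$ be bounded. Let $\kappa_1\ge\kappa$, $0<\delta'\le\delta$ and $\sigma>0$. Suppose that for every polytope $Q\subset X$ and every $\varepsilon>0$ there is a PL function $g$ with $\|g-f\|\le\varepsilon$ on $Q$ and with the following property:*

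*(D) If $x\in Q$, $\|T\|+\|b\|<\delta'$, $\|g_{Tb}(x)-y\|\le\sigma$ and $0\ne y^*\in N(y)$, then some $h\in X$ satisfies*
$$\langle y^*,g_{Tb}'(x;h)\rangle<-\|y^*\|\|h\|/\kappa_1.$$

*Then, for every $\kappa'>\kappa_1$, $f$ is a locally uniform limit of $(\kappa',\delta')$-stable PL functions $g_k$. If $S(f,K)$ is bounded, one can also arrange that $S((g_k)_{Tb},K)\to S(f_{Tb},K)$ in the Hausdorff distance, uniformly for $\|T\|+\|b\|<\delta'$.*

*Proof.* Choose $\beta>1$ with $\kappa_2:=\beta\kappa_1<\kappa'$. Take a large $R$, a polytope $Q$ with $RB_X\subset Q\subset\beta RB_X$, a small $\varepsilon\le\min\{1,\sigma/\beta\}$, and the corresponding $g$. Put $p(x):=\min\{t\ge1:x\in tQ\}$ and

$$\hat g(x):=p(x)\,g(x/p(x))-\lambda(p(x)-1)e.$$

The last term is omitted if $S(f,K)$ is bounded; otherwise $\lambda$ is a large constant. The function $\hat g$ is PL and equals $g$ on $Q$. Fix $(T,b)$ with $\|T\|+\|b\|<\delta'$, and write $\hat S:=S(\hat g_{Tb},K)$ and $r(x):=d(\hat g_{Tb}(x),-K)$. All choices below are independent of $(T,b)$.

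Consider first $x\notin\operatorname{int}(Q)$. Then $x=tx'$ with $t=p(x)$ and $x'\in\partial Q$. If $S(f,K)$ is bounded, Lemma 2.2(ii) and the error bound for $(T,b/t)$ give

$$r(x)\ge t\big((R-M)/\kappa-1\big)>\sigma\tag{2.2}$$

for large $R$. Otherwise, (2.1) gives a constant $C$ independent of $\lambda$ such that

$$\hat g_{Tb}(x)\le_K(Ct-\lambda(t-1))e,\qquad\hat g_{Tb}'(x;x')\le_K(C-\lambda)e.$$

For large $\lambda$, the direction $h=x'$ then satisfies the inequality in (D), and moving along the ray through $x$ shows that

$$d(x,\hat S)\le\kappa_2\varepsilon\quad\forall x\notin\operatorname{int}(Q).\tag{2.3}$$

In both cases, $\hat g$ satisfies (D) at every point of $X$.

We claim that

$$r(x)\le\sigma/\beta\ \Longrightarrow\ d(x,\hat S)\le\kappa_2r(x).\tag{2.4}$$

Take a norm $\|\cdot\|_0$ on $Y$, differentiable off the origin, with $\|\cdot\|_0\le\|\cdot\|\le\beta\|\cdot\|_0$. Let $r_0$ be the residual measured in this norm, and let $u$ minimize $r_0+\|\cdot-x\|/\kappa_2$ on $X$. Then $r_0(u)\le\sigma/\beta$ and $\|u-x\|\le\kappa_2r(x)$. Suppose that $r_0(u)>0$. Let $y\in-K$ be $\|\cdot\|_0$-nearest to $\hat g_{Tb}(u)$, and let $y^*$ be the derivative of $\|\cdot\|_0$ at $\hat g_{Tb}(u)-y$. Then $y^*\in N(y)$ and $\|y^*\|\ge1/\beta$. With $h$ from (D),

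$$r_0(u+th)\le\|\hat g_{Tb}(u+th)-y\|_0<r_0(u)-t\|h\|/\kappa_2$$

for small $t>0$. This contradicts the choice of $u$ and proves (2.4).

By (2.3) and (2.4), every point of $S(f_{Tb},K)$ is within $\kappa_2\varepsilon$ of $\hat S$. Now let $r(x)>\sigma/\beta$. If $x\in Q$, then for small $\varepsilon$

$$d(x,\hat S)\le\kappa(r(x)+\varepsilon)+\kappa_2\varepsilon\le\kappa'r(x).$$

If $x\notin Q$ and $S(f,K)$ is unbounded, the same bound follows from (2.3). If $x\notin Q$ and $S(f,K)$ is bounded, then $d(x,\hat S)\le p(x)(\beta R+M+\kappa_2)$. By (2.2) and $\beta\kappa<\kappa'$, this is at most $\kappa'r(x)$ for large $R$.

Thus $\hat g$ is $(\kappa',\delta')$-stable. In the bounded case $\hat S\subset Q$, so each point of $\hat S$ is within $\kappa\varepsilon$ of $S(f_{Tb},K)$. It remains to let $R\to\infty$ and $\varepsilon\to0$. □

## 3. Underdetermined Case

Throughout this section, $n\ge3$ and $n>m$. The approximating function will oscillate rapidly through a small body around $f(x)$. The oscillation supplies descent directions, except when the value lies on the boundary of that body and must move outward. To deal with those points, we need an oscillating map whose boundary fibers contain straight lines in many prescribed directions.

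**Lemma 3.1.** *Let $P\subset\mathbb R^m$ be a polytope with nonempty interior. Let $v_j=(v_j',v_j'')\in\mathbb Q^{n-2}\times\mathbb Q^2$ be finitely many vectors, at least two, with the $v_j''$ pairwise linearly independent. Then there are periodic PL maps $W:\mathbb R^n\to P$ and $d_j:\mathbb R^n\to\mathbb R$, and a constant $C$, such that for every $x$:*

*(a) If $\xi\in\mathbb R_+(P-W(x))$, then $W'(x;h)=\xi$ for some $h$ with $|h|\le C|\xi|$.*

*(b) If $W(x)\in\partial P$, then for each $j$ either $W'(x;v_j)=0$ and $d_j'(x;v_j)=0$, or there is $h$ with $|h|\le C$, $W'(x;h)=0$ and $d_j'(x;h)=-1$.*

*Proof.* We may assume that the $v_j$ are integer vectors. Put $k:=n-2$ and $D:=\{z\in\mathbb R^2:|z|_1\le1\}$. Let $\gamma:\mathbb R\to\partial D$ run counterclockwise through the four vertices at consecutive integers and be affine in between. It identifies $\partial D$ with $\mathbb T:=\mathbb R/4\mathbb Z$.

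*Step 1: branched coverings.* Let $O:=\{(y,t)\in\mathbb R^k\times\mathbb R:|y|_\infty+|t|\le1\}$. Define $\Theta:\mathbb T^k=(\partial D)^k\to\partial O$ by

$$\Theta(z^1,\dots,z^k):=\Big(z^1_1,\dots,z^k_1,\ \operatorname{sign}(z^1_2\cdots z^k_2)\min_l|z^l_2|\Big).$$

Let $E_i$ be obtained from $(\partial D)^k$ by replacing the $i$th factor with $D$. Its part $E_i^+$, on which all $z^l_2\ge0$, is a PL $(k+1)$-ball. The map $\Theta$ is a PL homeomorphism from the $k$-ball $E_i^+\cap(\partial D)^k\subset\partial E_i^+$ onto the $k$-ball $\partial O\cap\{t\ge0\}$, which lies in the boundary of $O^+:=O\cap\{t\ge0\}$.

The closures of the complements of these $k$-balls in the two boundary spheres are again PL balls [15, Chapter 3]. Coning twice therefore extends $\Theta$ to a PL homeomorphism $\Theta_i:E_i^+\to O^+$. It maps the set where some $z^l_2$ vanishes onto $O\cap\{t=0\}$. Extend $\Theta_i$ to $E_i$ by requiring that each reflection $z^l_2\mapsto-z^l_2$ change the sign of $t$.

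Then $\Theta_i$ extends $\Theta$, and $\Theta_i^{-1}(\partial O)=(\partial D)^k$. Both $\Theta_i:E_i\to O$ and $\Theta:\mathbb T^k\to\partial O$ are open maps, because both signs of $t$ occur near any point where some $z^l_2$ vanishes.

*Step 2: a twist.* For each integer $l$, define a PL homeomorphism of the boundary of $[l,l+1]\times D$ as follows. On the bottom and the top, rotate $D$ by $l$ and $l+1$ quarter turns respectively. On the side, send $(s,\gamma(t))$ to $(s,\gamma(t+s))$. Extend by coning from the center. Together these maps form a homeomorphism of $\mathbb R\times D$. Its second component $\Omega:\mathbb R\times D\to D$ is open, is $4$-periodic in the first variable, maps $\mathbb R\times\operatorname{int}(D)$ into $\operatorname{int}(D)$, and satisfies

$$\Omega(s,\gamma(t))=\gamma(t+s).\tag{3.1}$$

*Step 3: a planar graph.* Put $N_0:=4\prod_{j<l}|\det(v_j'',v_l'')|$ and $L_j:=\mathbb Rv_j''+N_0\mathbb Z^2$. If $tv_j''-t'v_l''\in N_0\mathbb Z^2$ with $j\ne l$, then $t\in4\mathbb Z$, as one sees by taking the determinant with $v_l''$. Hence

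$$\varphi(tv_j''+N_0q):=-tv_j'\in\mathbb T^k\qquad(t\in\mathbb R,\ q\in\mathbb Z^2)\tag{3.2}$$

is well defined on $\bigcup_jL_j$ and vanishes at all crossings.

The lines cut the plane into bounded convex polygons. On the boundary of each polygon, $\varphi$ has a class in $\pi_1(\mathbb T^k)=\mathbb Z^k$. Write this class as a nonempty sum of vectors $\pm e_i$, where the $e_i$ form the standard basis. Cut the polygon by parallel chords into as many pieces as there are summands. Define $\varphi$ on the chords, one after another, so that the boundary class of each piece is the corresponding summand. Doing this periodically gives a connected periodic graph $\Gamma$ and a periodic PL map $\varphi:\Gamma\to\mathbb T^k$.

Identify each closed face of $\Gamma$ with $2D$ by a PL homeomorphism, oriented so that its boundary class is some $+e_i$. Then $\varphi$ extends to a PL map on the annulus $1\le|z|_1\le2$ with $\varphi(\gamma(t))=te_i$. These choices are also made periodically.

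*Step 4: the maps.* Fix a PL homeomorphism $\chi:\partial O\times[1,2]\to2O\setminus\operatorname{int}(O)$ with $\chi(y,1)=y$. Let $x=(u,p)\in\mathbb R^k\times\mathbb R^2$, where $p$ has coordinate $z\in2D$ in a face of class $e_i$. Set

$$W_0(x):=\begin{cases}\chi\big(\Theta(u+\varphi(z)),|z|_1\big),&1\le|z|_1\le2,\\ \Theta_i\big(\gamma(u_1),\dots,\Omega(u_i,z),\dots,\gamma(u_k)\big),&|z|_1\le1.\end{cases}$$

By (3.1), the formulas agree when $|z|_1=1$. Adjacent faces give the same value over $\Gamma$.

The first formula defines an open map onto $2O\setminus\operatorname{int}(O)$, and the second an open map onto $O$. Each takes values in $\partial O$ exactly when $|z|_1=1$. Consequently $W_0:\mathbb R^n\to2O$ is open. Moreover, $W_0(x)\in\partial(2O)$ exactly when $p\in\Gamma$.

Since $k+1\ge m$, there is an open PL map $2O\to P$ sending interior points to interior points: identify both polytopes with cubes and project. Let $W$ be its composition with $W_0$. Openness gives (a) at each point. The constant is uniform, because only finitely many maps $W'(x;\cdot)$ and cones $\mathbb R_+(P-W(x))$ occur.

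For $p\in\Gamma$, let $d_j(u,p)$ be the length of a shortest path in $\Gamma$ from $p$ to $L_j$. Extend it to a periodic PL function of $p\in\mathbb R^2$. If $W(x)\in\partial P$, then $p\in\Gamma$, and over $\Gamma$ the map $W$ depends only on $u+\varphi(p)$. If $p\in L_j$, then (3.2) gives the first alternative in (b). Otherwise, move $p$ at unit speed along a shortest path to $L_j$, and move $u$ so that $u+\varphi(p)$ stays constant. This gives the second alternative. □

The next proposition is the core of the paper. It involves neither the cone nor the perturbations.

**Proposition 3.1.** *Let $f:X\to Y$ be continuous and let $Q\subset X$ be a polytope. Let $\mathcal A$ be a compact set of triples $(x,y^*,x^*)$ with $x\in Q$ and $|y^*|=1$, whose sections*
$$A(x,y^*):=\{x^*:(x,y^*,x^*)\in\mathcal A\}$$
*are convex. Suppose that, for some $r>0$,*

$$A(x,y^*)\cap\hat D^*f(a)(y^*)=\emptyset\quad\text{whenever }|a-x|\le r.\tag{3.3}$$

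*Then for every $\varepsilon>0$ there is a PL function $g$ with $\|g-f\|\le\varepsilon$ on $Q$ such that, for all $x\in Q$ and $|y^*|=1$, some $h\in X$ satisfies*

$$\langle y^*,g'(x;h)\rangle<\langle x^*,h\rangle\quad\forall x^*\in A(x,y^*).\tag{3.4}$$

*Proof.* Fix $\rho>0$. We construct $g$ with $|g-f|\le3\rho$ on $Q$. Let $\mathbb B$ be the closed Euclidean unit ball of $Y$, and put $Z:=Q\times\mathbb B$.

*Step 1: thickening the graph.* Decrease $r$ and choose a smooth $c:X\to Y$ so that $q:=f(a)-c(x)$ satisfies $|q|\le\rho/100$ whenever $x\in Q$ and $|a-x|\le r$. For such $x,a$ and for $w\in\mathbb B$, put

$$\rho_a(x):=\rho-\frac{\rho|x-a|^2}{2r^2},\qquad R_a(x,w):=\langle q,w\rangle+\sqrt{\rho_a(x)^2-|q|^2+\langle q,w\rangle^2}.$$

Then $|R_a-\rho_a|\le\rho/100$ and $|\nabla_wR_a|\le\rho/50$. When $|w|=1$, the number $t=R_a(x,w)$ is the unique positive solution of

$$|c(x)+tw-f(a)|=\rho_a(x).\tag{3.5}$$

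Define the continuous function

$$R(x,w):=\max_{|a-x|\le r}R_a(x,w)\qquad((x,w)\in Z).$$

Comparison with $a=x$ shows that $|R-\rho|\le\rho/100$ and that every maximizer satisfies $|a-x|\le r/5$.

Call $J=(x,w,t,\lambda)\in Z\times\mathbb R\times\mathbb R^{n+m}$ a *jet*, and associate with it the linear map

$$M_J(h,\xi):=c'(x)h+t\xi+\langle\lambda,(h,\xi)\rangle w.$$

Let $\mathcal J$ be the compact set of jets $(x,w,R(x,w),\nabla R_a(x,w))$ in which $a$ is a maximizer. For such a jet, $M_J$ is the derivative of $(x,w)\mapsto c(x)+R_a(x,w)w$.

*Step 2: descent directions.* For $v\in X$ and $\theta>0$, call a jet $J=(x,w,t,\lambda)$ *$(v,\theta)$-good* if every pair $(y^*,x^*)$ with $(x,y^*,x^*)\in\mathcal A$ satisfies at least one of

$$\langle y^*,M_J(0,\tilde w-w)\rangle<-\theta\quad\text{for some }\tilde w\in(1-\theta)\mathbb B,\tag{3.6}$$

$$\langle y^*,M_J(v,0)\rangle<\langle x^*,v\rangle-\theta.\tag{3.7}$$

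Since $\mathcal A$ is compact, the $(v,\theta)$-good jets form a relatively open set. Fix a dense set $\mathcal V\subset\mathbb Q^n$ whose members have pairwise linearly independent projections to the last two coordinates. We claim that each $J\in\mathcal J$ is $(v,\theta)$-good for some $v\in\mathcal V$ and $\theta>0$.

By Step 1, the operator $H:=M_J(0,\cdot)$ is invertible. Hence (3.6) holds for small $\theta$ unless $|w|=1$ and $H^*y^*$ is a negative multiple of $w$. For $|w|=1$ there is exactly one such unit vector $y^*$. To identify it, let $a$ be a maximizer defining $J$, and put

$$z:=c(x)+tw,\qquad y_0^*:=\frac{f(a)-z}{\rho_a(x)},\qquad x_0^*:=\frac{\rho(x-a)}{r^2}.$$

Differentiating (3.5) along the unit sphere in $w$ shows that $H^*y_0^*$ is a multiple of $w$. The multiple is negative, because $Hw$ is a positive multiple of $w$ and $\langle y_0^*,w\rangle<0$. So $y_0^*$ is the exceptional vector. Differentiating (3.5) in $x$ gives

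$$\langle y_0^*,M_J(h,0)\rangle=\langle x_0^*,h\rangle\quad\forall h\in X.$$

For $a'$ near $a$ we have $t\ge R_{a'}(x,w)$. Therefore $|z-f(a')|-\rho_{a'}(x)\ge0$, with equality at $a'=a$. Expanding to first order in $(a',f(a'))$ yields $x_0^*\in\hat D^*f(a)(y_0^*)$. By (3.3), $x_0^*$ lies outside the compact convex set $A(x,y_0^*)$. Thus some $v\in\mathcal V$ satisfies $\langle x_0^*,v\rangle<\langle x^*,v\rangle$ for all $x^*$ in that set. If $|w|<1$, take any $v\in\mathcal V$.

Each pair $(y^*,x^*)$ now satisfies (3.6) or (3.7) for some $\theta>0$, and compactness gives a common $\theta$. This proves the claim.

By compactness of $\mathcal J$ and the Lebesgue number lemma, there are finitely many $v_j\in\mathcal V$ (at least two), $\theta\in(0,\frac1{10}]$ and $\eta\in(0,\rho/100]$ with the following property. For each $J\in\mathcal J$ there is $j$ such that all jets within distance $\eta$ of $J$ are $(v_j,\theta)$-good. All these jets satisfy

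$$0.9\rho\le t\le2\rho,\qquad|\lambda_w|\le\rho/25,\tag{3.8}$$

where $\lambda_w$ consists of the last $m$ coordinates of $\lambda$.

*Step 3: finitely many smooth functions.* The maximizers in Step 1 stay away from the sphere $|a-x|=r$, and the $R_a$ have uniformly bounded second derivatives. Hence there is $L$ such that, for each $(\zeta_0,R(\zeta_0),\lambda)\in\mathcal J$, the function

$$\ell(\zeta):=R(\zeta_0)+\langle\lambda,\zeta-\zeta_0\rangle-L|\zeta-\zeta_0|^2$$

satisfies $\ell(\zeta)\le R(\zeta)-|\zeta-\zeta_0|^2$ on $Z$.

Given $\eta_1>0$, choose finitely many jets $J_\alpha\in\mathcal J$, with base points $\zeta_\alpha$, whose functions $\ell_\alpha$ satisfy $\max_\alpha\ell_\alpha\ge R-\eta_1$ on $Z$. Suppose that a number $t$ is within $\eta_1$ of both $\ell_\alpha(\zeta)$ and $\max_\beta\ell_\beta(\zeta)$. Then $|\zeta-\zeta_\alpha|^2\le3\eta_1$. We fix $\eta_1$ so small that in this situation

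$$(\zeta,t,\nabla\ell_\alpha(\zeta))\text{ is within distance }\eta\text{ of }J_\alpha.\tag{3.9}$$

Let $j(\alpha)$ be the index assigned to $J_\alpha$ in Step 2.

*Step 4: the approximation.* Choose a polytope $P$ with $(1-\theta)\mathbb B\subset P\subset\mathbb B$. Lemma 3.1, applied to $P$ and the $v_j$, gives $W$, $d_j$ and $C$. We now choose a large $\Lambda$, then a small $\omega>0$, and finally a small $s>0$. The constants in $O(\cdot)$ below do not depend on $\omega$ or $s$.

Take PL functions $\tilde\Psi$ and $\tilde\ell_\alpha$ approximating $\Psi(x,w,t):=c(x)+tw$ and $\ell_\alpha$ on neighborhoods of $Z\times[0,2\rho]$ and $Z$, respectively. We require the errors in the values and in the derivatives in unit directions to be at most $\omega$. Define

$$w(x):=W(x/s),\qquad t(x):=\max_\alpha\big\{\tilde\ell_\alpha(x,w(x))-\Lambda s\,d_{j(\alpha)}(x/s)\big\},$$

$$g(x):=\tilde\Psi(x,w(x),t(x)).$$

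After precomposition with the coordinatewise projection onto a cube containing $Q$ in its interior, $g$ has finitely many pieces on $X$.

Fix $x\in Q$ and $|y^*|=1$, and write $w=w(x)$. For small $\omega$ and $s$, (3.9) applies to every index $\alpha$ attaining the maximum in $t(x)$. For each such *active* index, the jet $J=(x,w,t(x),\nabla\ell_\alpha(x,w))$ is thus $(v_{j(\alpha)},\theta)$-good and satisfies (3.8). In particular, $|g(x)-f(x)|\le3\rho$.

For $h\in X$, put $\xi:=W'(x/s;h)/s$. By the chain rule,

$$\langle y^*,g'(x;h)\rangle\le\langle y^*,M_J(h,\xi)\rangle-\Lambda\langle y^*,w\rangle\,d_{j(\alpha)}'(x/s;h)+O\big(\omega(|h|+|\xi|)\big)\tag{3.10}$$

for *some* active $\alpha$. If $\langle y^*,w\rangle<-\frac12$, then $\langle y^*,\tilde\Psi\rangle$ is locally decreasing in its last variable, so (3.10) holds for *every* active $\alpha$.

Suppose first that $w\in\operatorname{int}(P)$ or $\langle y^*,w\rangle\ge-\frac12$. Take $\xi=-y^*$ or $\xi=-0.9y^*-w$, respectively. Then $\xi\in\mathbb R_+(P-w)$, $|\xi|\le2$ and $\langle y^*,\xi\rangle\le-0.4$. By Lemma 3.1(a), this $\xi$ is produced by some $h=O(s)$. From (3.8) and (3.10),

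$$\langle y^*,g'(x;h)\rangle\le-0.36\rho+0.08\rho+O(\omega+s).$$

Since $\langle x^*,h\rangle=O(s)$ on $\mathcal A$, this gives (3.4).

Suppose now that $w\in\partial P$ and $\langle y^*,w\rangle<-\frac12$, and fix an active $\alpha$. If (3.6) holds, take $\xi=\tilde w-w$. As above, some $h=O(s)$ satisfies $\langle y^*,g'(x;h)\rangle\le-\theta+O(\omega+s)$, and (3.4) follows.

If (3.6) fails, then (3.7) holds with $v=v_{j(\alpha)}$ for all $x^*\in A(x,y^*)$. Apply Lemma 3.1(b) at $x/s$. In its first alternative, $h=v_{j(\alpha)}$ satisfies

$$\langle y^*,g'(x;h)\rangle\le\langle x^*,h\rangle-\theta+O(\omega).$$

In its second alternative, there is $h$ with $|h|\le C$ and

$$\langle y^*,g'(x;h)\rangle-\langle x^*,h\rangle\le C(|M_J|+|x^*|)-\Lambda/2+O(\omega).$$

The operator norms $|M_J|$ and the numbers $|x^*|$ are bounded independently of $\Lambda$. So (3.4) holds in both alternatives. All estimates are uniform in $x$ and $y^*$, which completes the proof. □

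We can now prove the main theorem.

**Theorem 3.1.** *Let $n\ge3$ and $n>m$. Let $f:X\to Y$ be locally Lipschitz, or merely continuous if $K=\{0\}$. Suppose that $\operatorname{int}(K)\ne\emptyset$ or that $S(f,K)$ is bounded. For $\kappa,\delta>0$, the following are equivalent:*

*(i) $f$ is $(\kappa,\delta)$-stable.*

*(ii) For all $\kappa'>\kappa$ and $\delta'\in(0,\delta)$, there are $(\kappa',\delta')$-stable piecewise linear functions $g_k:X\to Y$ converging to $f$ uniformly on bounded sets.*

*If (i) holds and $S(f,K)$ is bounded, the $g_k$ can be chosen so that $S((g_k)_{Tb},K)\to S(f_{Tb},K)$ in the Hausdorff distance, uniformly for $\|T\|+\|b\|<\delta'$.*

*Proof.* Lemma 2.2(i) gives (ii)⇒(i). Assume (i). Choose $\kappa_1\in(\kappa,\kappa')$, put $\sigma:=(\delta-\delta')/3$, and fix a polytope $Q$. Let $\mathcal A$ consist of all $(x,y^*,x^*)$ with $x\in Q$ and $|y^*|=1$ for which some $(T,b)$ satisfies

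$$\|T\|+\|b\|\le\delta'+2\sigma,\qquad y^*\in N(f_{Tb}(x)),\qquad\|x^*+T^*y^*\|\le\|y^*\|/\kappa_1.\tag{3.11}$$

This set is compact. For fixed $(x,y^*)$, the conditions (3.11) are convex in $(T,b,x^*)$, so its sections are convex.

Choose $r>0$ such that $\|f(a)-f(x)\|+\delta\|a-x\|<\sigma$ whenever $x\in Q$ and $|a-x|\le r$. Given (3.11) and such an $a$, put $b':=b+f_{Tb}(a)-f_{Tb}(x)$. Then $\|T\|+\|b'\|<\delta$ and $f_{Tb'}(a)=f_{Tb}(x)$. By Lemma 2.1, $x^*\notin\hat D^*f(a)(y^*)$. Hence (3.3) holds.

For $\varepsilon\le\sigma$, let $g$ be given by Proposition 3.1. Let $x,T,b,y,y^*$ be as in (D), normalized so that $|y^*|=1$. The vector $b':=b+f_{Tb}(x)-y$ satisfies $f_{Tb'}(x)=y$ and $\|T\|+\|b'\|\le\delta'+2\sigma$. So $A(x,y^*)$ contains the ball with center $-T^*y^*$ and radius $\|y^*\|/\kappa_1$. Minimizing the right side of (3.4) over this ball gives (D). Lemma 2.3 now yields all the assertions. □

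## 4. Square and Overdetermined Cases

When $K$ has interior points, a steep slope in the direction $e$ can replace the oscillation of Section 3. This works for any number of constraints, at a price in the constants.

**Theorem 4.1.** *Let $n\ge3$, let $m$ be arbitrary, and let $e+B_Y\subset K\neq Y$. Suppose that $f$ is locally Lipschitz and $(\kappa,\delta)$-stable, and that $S(f,K)$ is bounded. Then for every $\kappa'>\|e\|\kappa$ there is $\delta'>0$ such that $f$ is a locally uniform limit of $(\kappa',\delta')$-stable piecewise linear functions, whose solution sets converge as in Theorem 3.1.*

*Proof.* Put $\Delta:=\{y^*\in K^+:\langle y^*,e\rangle=1\}$ and $\psi(x):=\max_{y^*\in\Delta}\langle y^*,f(x)\rangle$. By (2.1), $1/\|e\|\le\|y^*\|\le1$ on $\Delta$. Also $f(x)\le_K\psi(x)e$, so the error bound shows that $\psi$ has bounded sublevel sets. Fix $c$ with $1/\kappa'<c<1/(\|e\|\kappa)$.

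Let $\partial$ denote the limiting subdifferential. We claim that there is $\mu>0$ such that

$$\psi(x)\le4\mu,\quad y^*\in\Delta,\quad\langle y^*,f(x)\rangle\ge-4\mu,\quad x^*\in\partial\langle y^*,f\rangle(x)\ \Longrightarrow\ \|x^*\|>c.\tag{4.1}$$

Otherwise, compactness and the Lipschitz property of $f$ would give $x\in S(f,K)$, $y^*\in\Delta\cap N(f(x))$ and $x^*\in\partial\langle y^*,f\rangle(x)$ with $\|x^*\|\le c$. This $x^*$ is a limit of Fréchet subgradients at points $a\to x$. Lemma 2.1, with $T=0$ and $b=f(a)-f(x)$, then gives $\|x^*\|\ge1/(\|e\|\kappa)$, a contradiction.

Let $U:=\{x:|\psi(x)|\le2\mu\}$. Let $Q$ be a polytope containing $U+2B_X$, and let $\varepsilon\le\mu/4$. Choose $\tau\in(0,1)$ such that $\|f(u)-f(x)\|<\varepsilon$ whenever $x\in U$ and $\|u-x\|\le\tau$. For $x\in U$, put $\Delta_x:=\{y^*\in\Delta:\langle y^*,f(x)\rangle\ge-3\mu\}$, and minimize

$$u\mapsto\max_{y^*\in\Delta_x}\langle y^*,f(u)-f(x)\rangle+c\|u-x\|$$

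over $x+\tau B_X$. At an interior minimizer $u$, the sum and chain rules [14, 10.10 and 10.49] would give $y^*\in\Delta_x$ and $x^*\in\partial\langle y^*,f\rangle(u)$ with $\|x^*\|\le c$, contrary to (4.1). In particular, $x$ is not a minimizer. Hence there is $x^+$ with

$$\|x^+-x\|=\tau,\qquad\langle y^*,f(x^+)-f(x)\rangle<-c\|x^+-x\|\quad\forall y^*\in\Delta_x.\tag{4.2}$$

Then $\psi(x^+)\le\max\{\psi(x)-c\tau,-3\mu+\varepsilon\}$. So iterating $x\mapsto x^+$ from any point of $U$ gives a finite polygonal path ending where $\psi<-2\mu$.

In the rest of the proof, Lipschitz constants refer to $|\cdot|_\infty$ on $X$. Choose a PL function $f_1$ with $\|f_1-f\|\le\varepsilon$ on $Q$. Take

$$\lambda>\operatorname{Lip}(f_1)+c\max_{|h|_\infty=1}\|h\|,\qquad\nu:=\varepsilon/\lambda.$$

Start one path at each point of a finite $\nu/2$-net of $U$ for $|\cdot|_\infty$. Since $n\ge3$, an arbitrarily small displacement of the vertices makes the paths simple and pairwise disjoint. It preserves the strict inequalities above, each segment keeping its original set $\Delta_x$. Let $\Gamma$ be the union of the paths and $d_\Gamma$ the $|\cdot|_\infty$-distance to it. Then $d_\Gamma$ is PL and $d_\Gamma\le\nu$ on $U$.

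Define $q$ on $\Gamma$ so that $f_1+q$ is affine on each segment and equals $f$ at the vertices. Extend $q$ to a PL function on $X$ without increasing $A:=\max|q|_\infty=O(\varepsilon)$. For $w\in(0,\nu)$, obtain $q_w$ by truncating each coordinate of $q(x)$ at $\pm A(1-d_\Gamma(x)/w)_+$. For small $w$ we have $w\operatorname{Lip}(q_w)=O(\varepsilon)$, where the constants depend only on the norms. Therefore the PL function

$$g:=f_1+q_w+\big(\operatorname{Lip}(q_w)\min\{d_\Gamma,w\}+\lambda\min\{d_\Gamma,\nu\}\big)e$$

converges to $f$ uniformly on $Q$ as $\varepsilon\to0$.

Suppose that

$$|\psi(x)|\le\mu,\qquad y^*\in\Delta,\qquad\langle y^*,f(x)\rangle\ge-\mu.\tag{4.3}$$

If $x\notin\Gamma$, let $h$ point toward a nearest point of $\Gamma$. Then $d_\Gamma'(x;h)=-|h|_\infty$. Since $q_w$ vanishes where $d_\Gamma\ge w$, we get

$$\langle y^*,g'(x;h)\rangle\le(\operatorname{Lip}(f_1)-\lambda)|h|_\infty<-c\|h\|.$$

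If $x\in\Gamma$, then $x$ is not the last point of its path. For the forward direction $h$, (4.2) again gives $\langle y^*,g'(x;h)\rangle<-c\|h\|$.

Finally, let $x,T,b,y,y^*$ be as in (D), with $\delta'\le\delta$ and with $y^*$ normalized to lie in $\Delta$. If $\sigma\le1$ and $\|g-f\|\le1$ on $Q$, then $\|x\|\le M+2\kappa$ by Lemma 2.2(ii). Hence

$$\|f(x)-y\|\le\sigma+\|g(x)-f(x)\|+\delta'(1+M+2\kappa).$$

Choose $\sigma$ and $\delta'<c$, independently of $Q$, so that the right side is at most $\mu$ for all small $\varepsilon$ and so that $\kappa_1:=1/(c-\delta')<\kappa'$. Then (4.3) holds, and

$$\langle y^*,g_{Tb}'(x;h)\rangle<-(c-\delta')\|h\|\le-\|y^*\|\|h\|/\kappa_1.$$

This is (D), and Lemma 2.3 applies. □

One may take $\|e\|=1$ for $K=\mathbb R^m_+$ with the maximum norm, and for the positive semidefinite cone with the spectral norm. For equations there is no such vector $e$. We now show that, for continuous equations, the assumption $n>m$ in Theorem 3.1 cannot be removed.

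**Lemma 4.1.** *Let $n\ge3$, let $Q\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $I:=[-1,1]^m$. For every continuous $f_0:Q\to I$ there is a continuous $F:Q\to I$, equal to $f_0$ on $\partial Q$, such that*

$$\forall x\in Q\ \ \forall z\in I\ \ \exists x'\in Q:\qquad F(x')=z,\quad|x'-x|\le|z-F(x)|_\infty.\tag{4.4}$$

*Proof.* All distances in $I$ refer to $|\cdot|_\infty$. For $1/\eta\in\mathbb N$, put $I_\eta:=I\cap\eta\mathbb Z^m$. Let $f:Q\to I$ be continuous and let $V\subset Q\times I_\eta$ be finite. We call $z$ the *label* of $(x,z)\in V$. A *link* from $x\in Q$ to $(x',z')\in V$ is a polygonal path in $Q$ from $x$ to $x'$, of length less than $\eta$, along which $|f-z'|_\infty<\tau$. We call $V$ an *$(\eta,\tau)$-network* for $f$ if:

(N1) every $x\in Q$ has a link to an element of $V$;

(N2) if $(x,z)\in V$, $z'\in I_\eta$ and $|z'-z|_\infty\le\eta$, then $x$ has a link to an element with label $z'$.

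The product of a fine net of $Q$ with $I_{1/100}$ is a $(\frac1{100},3)$-network for $f_0$. We claim that if $f$ has an $(\eta,\tau)$-network with $\eta\le\tau/100$, then some continuous $g:Q\to I$, with $|g-f|_\infty\le2\tau$ and $g=f$ on $\partial Q$, has an $(\eta/2,3\tau/4)$-network.

*Step 1: halving the step.* Put $\eta':=\eta/2$. Choose $\nu<\eta'/4$ so that $f$ varies by less than $\eta'$ between points at distance at most $2\nu$. Select one link for each instance of (N2), and one link from each point of a finite $\nu$-net of $Q$. Parametrize each selected link $\pi$ on $[0,1]$ at constant speed, and let $z_\pi$ be its final label. Let $V_1$ consist of all pairs

$$(\pi(j/2),z),\qquad j\in\{0,1\},\quad z\in I_{\eta'},\quad|z-z_\pi|_\infty\le(j+1)\eta'.$$

Take such a pair and $z'\in I_{\eta'}$ with $|z'-z|_\infty\le\eta'$. If $j=0$, then $(\pi(1/2),z')\in V_1$. If $j=1$, then $|z'-z_\pi|_\infty\le3\eta'$, so some $z''\in I_\eta$ is within $\eta$ of $z_\pi$ and within $\eta'$ of $z'$. A selected link with final label $z''$ starts at $\pi(1)$, and hence $(\pi(1),z')\in V_1$. Thus the halves of the selected links show that $V_1$ satisfies (N2) with parameters $(\eta',\tau+3\eta')$.

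*Step 2: changing the function.* Choose one such half for each instance of (N2) for $V_1$ with $z'\ne z$. Since $n\ge3$, we can subdivide and slightly move these paths so that the elements of $V_1$ occupy distinct points and the paths are simple arcs in $\operatorname{int}(Q)$ meeting only at common endpoints. The strict inequalities persist, and every point of $Q$ is within $2\nu$ of the union $\Gamma$ of the arcs.

Define $G$ on $\Gamma$ by interpolating the labels linearly along each arc. Then $|G-f|_\infty<\tau+4\eta'$ on $\Gamma$. Extend $G$ to a continuous map $Q\to I$ and set

$$g:=(1-\chi)f+\chi G,\qquad\chi(x):=\big(1-\operatorname{dist}(x,\Gamma)/w\big)_+,$$

with the Euclidean distance. Take $w$ so small that $g=f$ on $\partial Q$, that $|g-f|_\infty\le2\tau$, and that $G$ varies by less than $\eta'$ over distances at most $w$.

*Step 3: the new network.* Put

$$V_2:=\{(x,\tilde z):\ (x,z)\in V_1,\ \tilde z\in I_{\eta'},\ |\tilde z-z|_\infty\le0.6\tau\}.$$

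To check (N2) for $g$, let $\tilde z'\in I_{\eta'}$ be within $\eta'$ of $\tilde z$. Let $z'$ be the coordinatewise projection of $z+\tilde z'-\tilde z$ onto $I$. Then $z'\in I_{\eta'}$, $|z'-z|_\infty\le\eta'$ and $|\tilde z'-z'|_\infty\le0.6\tau$. Follow the arc from $(x,z)$ to the label $z'$, or stay at $x$ if $z'=z$. Along this path, $|g-\tilde z'|_\infty\le0.6\tau+\eta'<3\tau/4$.

To check (N1), go straight from $x$ to a nearest point $\bar x\in\Gamma$, and then along an arc to its nearer end $(x',z)\in V_1$. The length is less than $\eta'$. Along this path, $g$ stays within $\eta'$ of the segment $[f(\bar x),G(\bar x)]$. Choose $\tilde z\in I_{\eta'}$ within $\eta'$ of the midpoint of that segment. Then $|g-\tilde z|_\infty\le\tau/2+4\eta'\le0.6\tau$ along the path. Since $g(x')=z$, this also shows that $(x',\tilde z)\in V_2$. The claim follows.

Iteration gives functions $f_k$ with $(\eta_k,\tau_k)$-networks, where $\tau_k=3(3/4)^k$. They converge uniformly to a function $F$ with $F=f_0$ on $\partial Q$. Given $x$ and $z$, use (N1) once, and then use (N2) along a shortest lattice walk to a label within $\eta_k$ of $z$. This leads to a point $x_k$ with

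$$|x_k-x|\le|z-f_k(x)|_\infty+\tau_k+2\eta_k,\qquad|f_k(x_k)-z|_\infty\le\tau_k+\eta_k.$$

Any cluster point $x'$ of $(x_k)$ satisfies (4.4). □

**Theorem 4.2.** *Let $3\le n\le m$ and $K=\{0\}$. There is a continuous $f:X\to Y$ with bounded solution set which is $(\kappa,\delta)$-stable for some $\kappa,\delta>0$, but which is not a locally uniform limit of $(\kappa',\delta')$-stable piecewise linear functions for any $\kappa',\delta'>0$.*

*Proof.* The assertion does not depend on the norms, so we use $|\cdot|$ on $X$ and $|\cdot|_\infty$ on $Y$. Put $z_0:=(1,0,\dots,0)\in Y$. Apply Lemma 4.1 to the half ball $Q=\{x:|x|\le1,\ x_1\ge0\}$ and $f_0(x)=|x|z_0$. Define

$$f(x):=\begin{cases}F(|x_1|,x_2,\dots,x_n),&|x|\le1,\\ |x|z_0,&|x|\ge1.\end{cases}$$

Then $f$ is continuous, $f(0)=0$, and (4.4) holds for $f$ on the whole unit ball.

Let $\|T\|+\|b\|<\frac14$ and $r(x):=|f_{Tb}(x)|_\infty$. For $|x|\le1$, (4.4) with $z=b-Tx$ gives $x'$ in the unit ball with $|x'-x|\le r(x)$ and $r(x')\le r(x)/4$. Iteration gives a solution in the unit ball within $\frac43r(x)$ of $x$. For $|x|>1$, we have $r(x)\ge\frac34|x|$, while the distance to the solution set is at most $2|x|$. So $f$ is $(3,\frac14)$-stable.

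Suppose that $(\kappa',\delta')$-stable PL functions $g_k$ converge locally uniformly to $f$. We may assume that $\delta'\le1$. Each $g_k(X)$ contains a ball, which is impossible if $n<m$. So let $n=m$.

Let $U$ be the connected component of $\{x:|f(x)|_\infty<\delta'/2\}$ containing $0$. It is bounded and open. The reflection $x_1\mapsto-x_1$ preserves both $U$ and $f$, so the Brouwer degree $\deg(f,U,0)$ is zero. For large $k$, therefore, $\deg(g_k,U,0)=0$ and $|g_k|_\infty<\delta'$ on $U$. Stability implies that $g_k$ is open on $U$. Since $g_k(0)\to0$, it also implies that $g_k$ has a zero in $U$ for large $k$.

By openness, the full-dimensional affine pieces of $g_k$ meeting $U$ are nonsingular. Two pieces sharing a facet inside $U$ have determinants of the same sign, for otherwise $g_k$ would fold along that facet. As $U$ is connected, all these signs agree. The open set $g_k(U)$ contains regular values arbitrarily close to $0$, and counting the preimages of such a value gives $\deg(g_k,U,0)\ne0$. This contradiction completes the proof. □

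**Remark 4.1.** Theorem 4.2 concerns continuous functions, and it does not decide the case of locally Lipschitz equations with $n=m$. We also do not know whether the factor $\|e\|$ in Theorem 4.1 is necessary. The approximations in Theorems 3.1 and 4.1 have uniformly bounded error bound constants, but we claim no uniform bound on their Lipschitz constants.
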